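\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{defn}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Rank-one Measurements\\ in Low-rank Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a large $d_1\times d_2$ matrix of fixed rank $k$ is acquired through linear measurements and decoded by nuclear norm minimization. With dense Gaussian measurement matrices, recovery has a sharp threshold at $2k(d_1+d_2+\sqrt{d_1d_2})$ measurements. Jain and Dhillon proposed the much cheaper rank-one measurements $x^TWy$ with Gaussian $x,y$. The number of these needed for recovery has been known only up to a constant factor.

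We give a variational formula for the threshold. Recovery fails below it at every rank. Recovery succeeds above it at every rank $k\ge4$, and for $k\ge3$ if the matrix is square. For the remaining small ranks we reduce success to one inequality between Gaussian integrals, which we do not verify. The threshold is always strictly larger than the dense one, although the two ensembles have the same mean and covariance. For large rank the excess does not grow with the rank: a $d\times d$ matrix needs $(6k+14/3+o_k(1))d$ rank-one measurements, against $6kd$ dense ones.
\end{abstract}

\section{Introduction}
In matrix sensing one designs linear measurements from which a rank-$k$ matrix $W_*\in\R^{d_1\times d_2}$ can be recovered. The standard decoder minimizes the nuclear norm \cite{RFP}, and the standard design uses matrices with independent Gaussian entries. This pair is understood exactly \cite{OH,CRPW,DGM,ALMT}. For fixed $k$ and large dimensions, recovery switches from failure to success at
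\[ m_G=2k\big(d_1+d_2+\sqrt{d_1d_2}\big) \]
measurements. However, each measurement takes $d_1d_2$ numbers to store.

Jain and Dhillon \cite{JD} proposed the measurements $x_i^TW_*y_i$, with independent Gaussian vectors $x_i,y_i$, which take $d_1+d_2$ numbers each. They showed that this operator lacks the restricted isometry property, and argued that it is nevertheless nearly as powerful as a dense one. We ask exactly how many measurements the cheaper design costs. The answer is a function $m_*=m_*(k,d_1,d_2)$, defined by an optimization problem over functions of four Gaussian vectors in $\R^k$. Our results are as follows.\\[6pt]
{\bf (a) Failure below the threshold}: For every $k$, if $m\le(1-\epsilon)m_*$, then with high probability some matrix of smaller nuclear norm has the same measurements as $W_*$.\\[6pt]
{\bf (b) Exact recovery above the threshold}: If $m\ge(1+\epsilon)m_*$, then with high probability $W_*$ is the unique minimizer, whatever its condition number. We prove this for all $k\ge4$, for $k=3$ and square matrices, and for all $k$ when the aspect ratio is large. In the other cases with $k\le3$, our proof is conditional on inequality \eqref{eq:S} below.\\[6pt]
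{\bf (c) The price of rank-one measurements}: We always have $m_*>m_G$. For example, a $d\times d$ matrix of rank one needs at least $8d$ rank-one measurements, against $6d$ dense ones. As $k$ grows, $m_*-m_G$ tends to an explicit limit, which is $14d/3$ for square matrices.

\medskip
The main source of the gap is that a dual certificate $\sum_iw_ix_iy_i^T$ has only $O(d_1+d_2)$ rank-one terms. Its spectral norm therefore depends on the whole distribution of the weights $w_i$, and not only on their second moment. The weights must also satisfy about $k(d_1+d_2)$ linear equations involving the same $x_i,y_i$. This dependence could create outlying singular values. Excluding them is the only step in which we restrict $k$.

{\bf Related Work}: The guarantee of \cite{JD} concerns alternating minimization and has additional factors in the rank and the condition number; see also \cite{ZJD}. Cai and Zhang \cite{CZ} proved that nuclear norm minimization succeeds with $Ck(d_1+d_2)$ rank-one measurements, for a large constant $C$. Results of the same order hold for symmetric measurements \cite{KRT}, including heavy-tailed ones \cite{HL}, and nonconvex landscapes are studied in \cite{McRae}. None of these locates the transition.

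Sharp results beyond the dense Gaussian case have mostly been universality theorems, which say that the dense threshold persists. This holds for independent entries \cite{OT}. Universality for matrix sensing at rank proportional to the dimension is studied in \cite{XMZK}. Abbasi, Salehi and Hassibi \cite{ASH} state a universality theorem based on two moments and apply it to symmetric rank-one measurements. Our results show that two moments do not determine the threshold for the operator of \cite{JD} at fixed rank. We do not treat the symmetric ensemble.

Several of our tools come from elsewhere. Lemma~\ref{lem:real} is a form of the Gaussian conditioning of \cite{Bolt,BM}. The iteration in Lemma~\ref{lem:fix} is approximate message passing, as used for M-estimation in \cite{DM}. The averaging over many steps in Section~\ref{sec:fail} follows the incremental method of \cite{Mon}. Gaussian comparison after conditioning appears in \cite{Cel}, and Gordon's inequality is used to constrain projections in \cite{MZ}. Our expression for the spectral norm is the edge of a rectangular free compound Poisson law \cite{BG}. Inexact certificates are combined with $\ell_1$ bounds in \cite{CSV}.

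{\bf Paper Organization}: Section~\ref{sec:form} states the main theorem and describes the optimal weight. Section~\ref{sec:real} realizes this weight on the actual measurements. Sections~\ref{sec:fail} and~\ref{sec:succ} prove failure and success, and Section~\ref{sec:comp} compares $m_*$ with $m_G$. The appendices contain Gordon's inequality and the proof of \eqref{eq:S} in the stated cases.

\section{Nuclear Norm Recovery using Rank-one Measurements}\label{sec:form}
Let $x_i\sim N(0,I_{d_1})$ and $y_i\sim N(0,I_{d_2})$, $1\le i\le m$, be independent, and let $\calA(W)=(x_i^TWy_i)_{i\le m}$. We study the program
\begin{equation}\label{eq:nnm}
\min\|W\|_*\quad\text{subject to}\quad\calA(W)=\calA(W_*).
\end{equation}
Throughout, $k$ is fixed, $m\to\infty$, and $d_j/m\to a_j\in(0,\infty)$ for $j=1,2$. ``With high probability'' (w.h.p.) means with probability tending to one. Constants $C$ depend only on $k$ and $a=(a_1,a_2)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable or vector.

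\begin{defn}
Let $u,v,\gamma_1,\gamma_2\sim N(0,I_k)$ be independent. A \emph{weight} is a real function $w$ of these vectors with $|w|<1$ and $q(w):=\E[w^2/(1-w^2)]<\infty$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\E[w\ip v{\gamma_1}]\ge\sqrt{ka_1}\,\|wv\|,\qquad \E[w\ip u{\gamma_2}]\ge\sqrt{ka_2}\,\|wu\|.
\end{equation}
Put $R(w)=\E[w\ip uv]$ and
\[ \Psi=\Psi_k(a)=\sup_{w\ \mathrm{admissible}}\ \frac{R(w)}{k\sqrt{(a_1+q(w))(a_2+q(w))}}. \]
Finally, let $m_*(k,d_1,d_2)=\inf\{m>0:\Psi_k(d_1/m,d_2/m)>1\}$.
\end{defn}

\begin{theorem}\label{thm:main}
Let $W_*\in\R^{d_1\times d_2}$ be any sequence of deterministic matrices of rank $k$.
\begin{enumerate}
\item {\bf Failure}: If $\Psi<1$, then w.h.p.\ $W_*$ is not a solution of \eqref{eq:nnm}.
\item {\bf Exact recovery}: If $\Psi>1$ and $k\ge4$, then w.h.p.\ $W_*$ is the unique solution of \eqref{eq:nnm}.
\item {\bf Small ranks}: If $\Psi>1$ and $k\le3$, exact recovery holds w.h.p.\ provided \eqref{eq:S} holds. This is the case if $k=3$ and $a_1=a_2$, if $\max(a_1/a_2,a_2/a_1)\ge1000$, or if $\Psi\ge3$.
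\end{enumerate}
\end{theorem}

We first study the variational problem. Since $R(w)^2\le kq(w)$ and $(a_1+q)(a_2+q)\ge q(\sqrt{a_1}+\sqrt{a_2})^2$,
\begin{equation}\label{eq:crude}
\Psi^2\le\frac1{k(\sqrt{a_1}+\sqrt{a_2})^2}.
\end{equation}
Thus the range of interest is $k(a_1+a_2)<1$. The next lemma solves the problem with $q(w)$ replaced by $\|w\|^2$.

\begin{lemma}\label{lem:lin}
Let $k(a_1+a_2)<1$. There are $r_1,r_2>0$ such that $\Lambda_1=r_1|v|^2$, $\Lambda_2=r_2|u|^2$ and $\Lambda=1+\Lambda_1+\Lambda_2$ satisfy $\E[\Lambda_j/\Lambda]=ka_j$. Let $D=\E[\ip uv^2/\Lambda]$. For every admissible $w$ there is a linear combination $\tilde w$ of $\ip uv/\Lambda$, $\ip v{\gamma_1}/\Lambda$, $\ip u{\gamma_2}/\Lambda$ with
\begin{equation}\label{eq:bessel}
R(w)^2/D+\|w-\tilde w\|^2\le\|w\|^2.
\end{equation}
Moreover, for suitable $\sigma_1,\sigma_2>0$, the function $w^\circ=(\ip uv+\sigma_1\ip v{\gamma_1}+\sigma_2\ip u{\gamma_2})/\Lambda$ satisfies \eqref{eq:adm} with equality, and $R(w^\circ)=\|w^\circ\|^2=D$.
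\end{lemma}
\begin{proof}
We have $\E\log\Lambda\ge\max(0,\log r_1,\log r_2)-C$. Hence $\E\log\Lambda-\sum_jka_j\log r_j$ is coercive in $(\log r_1,\log r_2)$, and a minimizer gives $r_1,r_2$.

The three listed functions are orthogonal for the inner product $\E[\Lambda fg]$, with squared norms $D$, $ka_1/r_1$ and $ka_2/r_2$. Let $\tilde w$ be the projection of $w$ onto their span. Then
\[ \E[\Lambda w^2]=\E[\Lambda(w-\tilde w)^2]+\frac{R(w)^2}{D}+\frac{r_1\E[w\ip v{\gamma_1}]^2}{ka_1}+\frac{r_2\E[w\ip u{\gamma_2}]^2}{ka_2}. \]
By \eqref{eq:adm}, the last two terms sum to at least $\E[(\Lambda-1)w^2]$. This proves \eqref{eq:bessel}.

For $w^\circ$, put $z_j=\sigma_j^2ka_j/r_j$. Equality in \eqref{eq:adm} is the linear system
\[ z_j=\E\Big[\frac{\Lambda_j\ip uv^2}{\Lambda^2}\Big]+\sum_{l=1}^2\frac{\E[\Lambda_j\Lambda_l/\Lambda^2]}{ka_l}\,z_l,\qquad j=1,2. \]
Its matrix is positive with column sums below one, so it has a positive solution. Clearly $R(w^\circ)=D$, and the identity above then gives $\|w^\circ\|^2=D$.
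\end{proof}

From now on we write $h=1/(1-w^2)$ and $\psi(w)=wh^2$.

\begin{lemma}[The optimal weight]\label{lem:opt}
Let $k(a_1+a_2)<1$. Then $\Psi>0$, and the supremum is attained at a weight $w$. Put
\[ q=q(w),\qquad \lambda=\frac{R(w)}k,\qquad \kappa=\sqrt{\frac{a_2+q}{a_1+q}},\qquad c=\frac1{k\Psi(\kappa+\kappa^{-1})}. \]
There are $s_1,s_2,\tau_1,\tau_2>0$ such that, with $e_1=-\tau_1wv$ and $e_2=-\tau_2wu$,
\begin{gather}
\psi(w)=c\ip uv+s_1\ip v{\gamma_1+e_1}+s_2\ip u{\gamma_2+e_2},\label{eq:kkt}\\
\E[e_je_j^T]=-\E[\gamma_je_j^T]=a_jI_k,\qquad \E[wuv^T]=\lambda I_k,\qquad \E[w\psi(w)]=ck\lambda,\label{eq:mom}\\
a_1=\E[w^2h^2(w^2+\kappa^{-2})],\qquad a_2=\E[w^2h^2(w^2+\kappa^2)].\label{eq:edge}
\end{gather}
\end{lemma}
\begin{proof}
Take $w^\circ$ for a slightly larger $a$, truncate it at a high level, and scale it down. This gives a weight with $R>0$ that satisfies \eqref{eq:adm} strictly. So $\Psi>0$ and Slater's condition holds.

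Since $R$ is bounded on weights, $q$ is bounded along a maximizing sequence. The functionals $q(w)$, $\|wv\|$ and $\|wu\|$ are convex and lower semicontinuous on $L^2$. Hence a weak limit point of the sequence is a maximizer.

For every admissible $w'$, the arithmetic-geometric mean inequality gives
\[ 2R(w')\le k\Psi\big[\kappa(a_1+q(w'))+\kappa^{-1}(a_2+q(w'))\big], \]
with equality at $w$. So $w$ maximizes the strictly concave functional $cR-q/2$ subject to \eqref{eq:adm}. Let $s_1,s_2\ge0$ be Lagrange multipliers, and put $\tau_1=\sqrt{ka_1}/\|wv\|$ and $\tau_2=\sqrt{ka_2}/\|wu\|$. Varying $w$ on the sets $\{|w|\le1-\delta\}$ gives \eqref{eq:kkt}. Equivalently,
\begin{equation}\label{eq:xi}
\psi(w)+Tw=\xi,\quad T=s_1\tau_1|v|^2+s_2\tau_2|u|^2,\quad \xi=c\ip uv+s_1\ip v{\gamma_1}+s_2\ip u{\gamma_2}.
\end{equation}
The left side is an increasing bijection from $(-1,1)$ to $\R$, so this equation determines $w$. If $s_j=0$, then $w$ does not depend on $\gamma_j$, which contradicts \eqref{eq:adm}. Thus $s_1,s_2>0$ and both constraints are tight.

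By \eqref{eq:xi}, $w$ is invariant under applying one orthogonal map to all of $u,v,\gamma_1,\gamma_2$. So the matrices in \eqref{eq:mom} are multiples of $I_k$, and their traces identify them. Multiplying \eqref{eq:kkt} by $w$ and taking expectations gives $\E[w\psi(w)]=ck\lambda$. As $\lambda=\Psi\kappa(a_1+q)$, this says $a_1+q=(1+\kappa^{-2})\E[w^2h^2]$. Since $\E[w^2h^2]-q=\E[w^4h^2]$, the first equation of \eqref{eq:edge} follows. The second is symmetric.
\end{proof}

The optimal weight is thus described by five scalars. Since $|\psi(w)|\le|\xi|$, the variable $h$ has moments of all orders.

The lemma also shows that $\Psi_k(d_1/m,d_2/m)$ is strictly increasing for $m>k(d_1+d_2)$, because a maximizer stays admissible as $m$ grows. Scaling a fixed weight by $m^{-1/2}$ shows that it tends to infinity. Hence $m_*$ is finite, $\Psi<1$ for $m<m_*$, and $\Psi>1$ for $m>m_*$. So Theorem~\ref{thm:main} gives statements (a) and (b) of the introduction.

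We can now state the condition that excludes outliers. For $p,l\in\R^2$, let $\omega_1=p_1\gamma_1-l_1wv$ and $\omega_2=p_2\gamma_2-l_2wu$, and put
\[ Q(p,l)=\E\big[h\,(|\omega_1|^2+|\omega_2|^2+2w\ip{\omega_1}{\omega_2})\big]-k|p|^2\,\E h. \]
This quadratic form is positive definite in $l$. The condition is
\begin{equation}\label{eq:S}\tag{S}
\min_{l\in\R^2}Q(p,l)\le0\quad\text{for all }p\in\R^2.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\Psi>1$. Then \eqref{eq:S} holds if $k\ge4$, and in each of the cases listed in part~3 of Theorem~\ref{thm:main}.
\end{lemma}
The proof is in Appendix~\ref{app:stab}.

\section{Realizing the Optimal Weight}\label{sec:real}
By rotation invariance, we may assume that the top left $k\times k$ block of $W_*$ is diagonal and positive definite, and that its other entries vanish. Let $u_i,v_i$ be the first $k$ coordinates of $x_i,y_i$. The remaining coordinates form the rows of standard Gaussian matrices $G_j\in\R^{m\times(d_j-k)}$. Split every $d_1\times d_2$ matrix $N$ into corresponding blocks $N_{11},N_{12},N_{21},N_{22}$. The directional derivative of the nuclear norm at $W_*$ is \cite{Watson}
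\begin{equation}\label{eq:der}
\partial(N)=\Tr N_{11}+\|N_{22}\|_*.
\end{equation}

We need to construct vectors $p$ for which $G_jp$ has a prescribed empirical distribution. The following definition records such a construction.

\begin{defn}
A \emph{scheme} starts with $u,v$ and, in finitely many steps, adjoins independent $N(0,1)$ variables, one per step. A step is either \emph{free} or belongs to a \emph{side} $j\in\{1,2\}$. In a step on side $j$, before adjoining the new variable $\zeta$, we name a function $f$ of the variables already present. It must have all moments finite, satisfy $\E f^2=a_j$, and be orthogonal in $L^2$ to the functions named earlier on that side.

Let $\calE_j$ be the span of the functions named on side $j$. Let $J_j$ be the linear map on $\calE_j$ that sends each named $f$ to its $\zeta$.
\end{defn}

Thus $J_jf$ is Gaussian for all $f\in\calE_j$, and $\|J_jf\|^2=\|f\|^2/a_j$. A \emph{realization} of a scheme consists of $m$ independent copies of its variables. For a function $F$ of the variables, $[F]\in\R^m$ denotes its values on these copies. All of this applies coordinatewise to vector-valued functions.

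\begin{lemma}\label{lem:real}
On an enlarged probability space, every scheme has a realization whose copies of $(u,v)$ are the $(u_i,v_i)$, together with linear maps $L_j:\calE_j\to\R^{d_j-k}$ satisfying $|L_jf|=\|J_jf\|$, such that the following hold.
\begin{enumerate}
\item For $f\in\calE_j$, the vector $G_jL_jf-[J_jf+f]$ is w.h.p.\ a linear combination of the vectors $[f']$, with $f'$ named on side $j$. Its coefficients tend to zero in probability.
\item Let $\Pi_j$ be the projection onto $\{[f]:f\in\calE_j\}^\perp$. There is a matrix $B_j$, whose columns are an orthonormal basis of $(L_j\calE_j)^\perp$, such that $G_jB_j=\Pi_j\tilde G_j$ w.h.p. Here $\tilde G_1,\tilde G_2$ are independent standard Gaussian matrices, independent of the realization and of all $L_j$, $B_j$, $G_jL_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the steps, conditioning on everything constructed so far. A free step uses new randomness. Consider a step on side $j$ that names $f$, and drop the index $j$.

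By the law of large numbers, $\hat f=\Pi[f]/|\Pi[f]|$ is defined w.h.p., and $|\sqrt{am}\,\hat f-[f]|=o_P(\sqrt m)$. On the exceptional event, use any unit vector for $\hat f$. Put $g=\tilde G^T\hat f$. With $g'$ a new standard Gaussian vector, the matrix
\[ G'=(I-\hat f\hat f^T)\tilde G+\hat fg'^T \]
is standard Gaussian and independent of $g$. We have $\Pi\tilde G=\hat fg^T+\Pi'G'$, where $\Pi'=\Pi-\hat f\hat f^T$ is the new projection.

Let the columns of $O$ be an orthonormal basis of $g^\perp$, and define
\[ Lf=Bg/|g|,\qquad [\zeta]=G'g/|g|,\qquad B_{\rm new}=BO,\qquad \tilde G_{\rm new}=G'O. \]
Then $[\zeta]$ and $\tilde G_{\rm new}$ are standard Gaussian, and independent of each other and of the past. Also $GB_{\rm new}=\Pi'\tilde G_{\rm new}$, which proves the second claim.

Finally, $GLf=|g|\hat f+\Pi'[\zeta]$. We have $|g|^2/m\to a$ and $|(I-\Pi')[\zeta]|=O_P(1)$. So $GLf-[f+\zeta]$ has norm $o_P(\sqrt m)$, and it lies in the span of the named vectors. Their Gram matrix is $m(aI+o_P(1))$, which proves the first claim.
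\end{proof}

\begin{lemma}\label{lem:fix}
Let $k(a_1+a_2)<1$ and $\epsilon>0$. There is a scheme containing vectors $\gamma_j\sim N(0,I_k)$, with coordinates in $J_j\calE_j$, that has the following property. If $w,e_1,e_2$ are computed from $(u,v,\gamma_1,\gamma_2)$ as in Lemma~\ref{lem:opt}, then the coordinates of $e_j$ lie in $\calE_j$, and $\|J_je_j-\gamma_j\|\le\epsilon$.
\end{lemma}
\begin{proof}
Obtain $\gamma_1^0,\gamma_2^0$ by free steps. Given $\gamma_1^t,\gamma_2^t$, compute $w^t,e_1^t,e_2^t$. Extend the scheme by Gram--Schmidt so that $\calE_j$ contains the coordinates of $e_j^t$, and put $\gamma_j^{t+1}=J_je_j^t$. By \eqref{eq:mom}, this vector is again $N(0,I_k)$.

The Gaussian families $(\gamma_1^t)_t$, $(\gamma_2^t)_t$ and $(u,v)$ are independent. So Gaussian regression on $\gamma_j^t$ and \eqref{eq:mom} give
\begin{equation}\label{eq:reg}
\E[z\,e_j^t]=-a_j\E[z\,\gamma_j^t]
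\end{equation}
for every $z$ in the span of $J_j\calE_j$ and the coordinates of $\gamma_j^0$.

Write $\Delta F=F^t-F^{t-1}$. By \eqref{eq:reg}, $\E\ip{\Delta\gamma_j}{\Delta e_j}=-a_j\|\Delta\gamma_j\|^2$. By construction, $\|\Delta e_j\|^2=a_j\|\gamma_j^{t+1}-\gamma_j^t\|^2$. Subtract two consecutive instances of \eqref{eq:kkt} and multiply by $\Delta w$. Since $\psi'\ge1$,
\[ \|\Delta w\|^2\le-\sum_j\frac{s_j}{\tau_j}\E\ip{\Delta e_j}{\Delta\gamma_j+\Delta e_j}
=\sum_j\frac{s_ja_j}{\tau_j}\big(\|\gamma_j^t-\gamma_j^{t-1}\|^2-\|\gamma_j^{t+1}-\gamma_j^t\|^2\big). \]
The right side telescopes, so $\|\Delta w\|\to0$. As $|\Delta w|\le2$, also $\|\Delta e_j\|\to0$, and hence $\|\gamma_j^{t+1}-\gamma_j^t\|\to0$. Take $\gamma_j=\gamma_j^t$ for large $t$.
\end{proof}

\section{Failure below the Threshold}\label{sec:fail}
We construct a descent direction in the kernel of $\calA$. It has two parts. One is tangent to the rank-$k$ matrices, and the other is an average of many rank-one matrices. Equation \eqref{eq:kkt} says that their measurements cancel.

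\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Failure persists when measurements are removed. By \eqref{eq:crude}, we may therefore add measurements if necessary and assume $k(a_1+a_2)<1$, still with $\Psi<1$. Fix $\epsilon>0$ and take the scheme of Lemma~\ref{lem:fix}. We extend it below, and apply Lemma~\ref{lem:real} to the extended scheme.

{\bf The tangent part.} Let
\[ N^0=\begin{pmatrix}cI_k&s_2(L_2e_2)^T\\ s_1L_1e_1&0\end{pmatrix}. \]
By Lemma~\ref{lem:real}, $\calA(N^0)$ is within $o_P(\sqrt m)$ of
$[\,c\ip uv+s_1\ip v{J_1e_1+e_1}+s_2\ip u{J_2e_2+e_2}\,]$.
The vectors $J_je_j-\gamma_j$ are independent of $(u,v)$ and have $L^2$ norm at most $\epsilon$. So \eqref{eq:kkt} gives, w.h.p.,
\[ |\calA(N^0)-[\psi(w)]|\le C\epsilon\sqrt m. \]

{\bf The averaged part.} Let $n=\lceil\epsilon^{-2}\rceil$ and
\[ M=wh\begin{pmatrix}w&\kappa^{-1}\\ \kappa&w\end{pmatrix},\qquad\text{so that}\qquad I+M=h\begin{pmatrix}1&\kappa^{-1}w\\ \kappa w&1\end{pmatrix}. \]
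A \emph{round} extends the scheme as follows. Adjoin $\zeta^0\in\R^2$ by free steps. For $t=1,\dots,n$, put $f^t=M\zeta^{t-1}$, name $f_j^t$ on side $j$, and call the new variable $\zeta_j^t$. These steps are allowed. Indeed, $\E(f_j^t)^2=a_j$ by \eqref{eq:edge}. Also $f_j^t$ is linear in $\zeta^{t-1}$, on which no earlier function of side $j$ depends, so it is orthogonal to all of them.

The vectors $p_j=n^{-1/2}\sum_tL_jf_j^t$ have unit length. Up to the error described in Lemma~\ref{lem:real}, $G_jp_j$ equals $[\phi_j]$, where
\[ \phi=n^{-1/2}\sum_{t=1}^n(\zeta^t+M\zeta^{t-1})=(I+M)\bar\zeta+n^{-1/2}M(\zeta^0-\zeta^n),\qquad\bar\zeta=n^{-1/2}\sum_{t=1}^n\zeta^t. \]
Given $w$, the product of the two coordinates of $(I+M)\bar\zeta$ has mean $(\kappa+\kappa^{-1})\psi(w)$.

Perform $n$ rounds. They are conditionally independent given $w$, so the average of $\phi_1\phi_2$ over the rounds is within $Cn^{-1/2}$ of $(\kappa+\kappa^{-1})\psi(w)$ in $L^2$. Let $N^1_{22}$ be the average of $p_1p_2^T/(\kappa+\kappa^{-1})$ over the rounds, and let the other blocks of $N^1$ vanish. Then $\|N^1_{22}\|_*\le1/(\kappa+\kappa^{-1})$, and w.h.p.
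\[ |\calA(N^1)-[\psi(w)]|\le C\epsilon\sqrt m. \]

{\bf Exact correction.} The matrix $\calA\calA^*$ has entries $\ip{x_i}{x_l}\ip{y_i}{y_l}$. W.h.p.\ all its diagonal entries exceed $d_1d_2/2$. Let $K$ be its off-diagonal part. In $\E\Tr K^4$, each term with four distinct indices equals $d_1d_2$. There are $O(m^3)$ other terms, each at most $\E K_{12}^4=O(m^4)$. Hence $\|K\|_\op=O_P(m^{7/4})$, and $\calA\calA^*\succeq(m^2/C)I$ w.h.p.

So there is $N^2$ with $\calA(N^2)=\calA(N^0-N^1)$ and $\|N^2\|_F\le C\epsilon/\sqrt m$. It satisfies $\|N^2\|_*\le\sqrt{d_1}\|N^2\|_F\le C\epsilon$. The matrix $N=N^1-N^0+N^2$ lies in the kernel of $\calA$, and by \eqref{eq:der},
\[ \partial(N)\le\frac1{\kappa+\kappa^{-1}}-ck+C\epsilon=\frac{1-\Psi^{-1}}{\kappa+\kappa^{-1}}+C\epsilon. \]
This is negative for small $\epsilon$.
\end{proof}

\section{Exact Recovery above the Threshold}\label{sec:succ}
Now let $\Psi>1$, so that $k(a_1+a_2)<1$ by \eqref{eq:crude}. Fix $\epsilon>0$ and realize the scheme of Lemma~\ref{lem:fix}. Let $w_i$ be the entries of $[w]$, and put
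\[ Z=\frac1m\sum_{i=1}^mw_ix_iy_i^T. \]

\begin{lemma}\label{lem:cert}
If \eqref{eq:S} holds, then w.h.p.\ the following properties hold.
\begin{enumerate}
\item {\bf Alignment}: $\|Z_{11}-\lambda I\|_\op$, $\|Z_{12}\|_\op$ and $\|Z_{21}\|_\op$ are at most $C\epsilon$.
\item {\bf Spectral bound}: $\|Z_{22}\|_\op\le\lambda/\Psi+C\epsilon$.
\item {\bf Injectivity}: Every $N\in\ker\calA$ satisfies $\|N_{11}\|_F+\|N_{12}\|_F+\|N_{21}\|_F\le C\|N_{22}\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Property 1]
Every unit vector in $\R^{d_j-k}$ has the form $p_j=L_jf_j+\alpha_jB_j\tilde p_j$, where $f_j\in\calE_j$, $|\tilde p_j|=1$ and $\|J_jf_j\|^2+\alpha_j^2=1$. Then $G_jp_j$ equals
\begin{equation}\label{eq:phi}
\phi_j=G_jL_jf_j+\alpha_j\Pi_j\eta_j
\end{equation}
with $\eta_j=\tilde G_j\tilde p_j$. The parameters $(f_j,\alpha_j)$ range over a compact set of fixed dimension, so all limits below are uniform in them.

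We have $\Pi_j[e_j]=0$. Hence, for any $\eta_j$ at all, Lemma~\ref{lem:real} and \eqref{eq:reg} give
\begin{equation}\label{eq:orth}
\frac1m[e_j]^T\phi_j=\E[(J_jf_j+f_j)e_j]+o_P(1)=a_j\E[(J_jf_j)(J_je_j-\gamma_j)]+o_P(1).
\end{equation}
This vector has norm at most $a_j\epsilon+o_P(1)$. Since $Z_{21}=-G_1^T[e_1]/(\tau_1m)$ and $Z_{12}^T=-G_2^T[e_2]/(\tau_2m)$, both blocks have norm at most $C\epsilon$. Finally, $Z_{11}\to\lambda I$ by \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Property 2]
We must bound $V=m^{-1}\sum_iw_i\phi_{1i}\phi_{2i}$ over the vectors \eqref{eq:phi}. Condition on everything except $\tilde G_1,\tilde G_2$. The pairs $(\eta_1,\eta_2)$ for which some choice of $(f_j,\alpha_j)$ makes $V$ at least a given number form a closed set. Apply Lemma~\ref{lem:gordon} first to $\tilde G_1$ and then to $\tilde G_2$. At the cost of a factor $4$ in probability, it suffices to bound $V$ when
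\[ \eta_j=[g_j]+\delta_j,\qquad |\delta_j|^2\le m(a_j+o_P(1)). \]
Here $g_1,g_2$ are new independent $N(0,1)$ variables, and $\delta_1,\delta_2$ are otherwise arbitrary.

Put $z_j=J_jf_j+\alpha_jg_j$, a standard Gaussian variable. Up to an error of norm $o_P(\sqrt m)$, we have $\phi_j-[z_j]=[f_j]+\alpha_j\Pi_j\delta_j$. These two terms are orthogonal, so
\begin{equation}\label{eq:budget}
\frac1m|\phi_j-[z_j]|^2\le a_j\|J_jf_j\|^2+a_j\alpha_j^2+o_P(1)=a_j+o_P(1).
\end{equation}

We now use Lagrange multipliers for \eqref{eq:orth} and \eqref{eq:budget}. Let $\kappa_1=\kappa^{1/2}$ and $\kappa_2=\kappa^{-1/2}$. Write $\kappa_jz_j=\ip{\pi_j}{\gamma_j}+z_j^\perp$, where $z_1^\perp,z_2^\perp$ are centered, and independent of each other and of $(u,v,\gamma_1,\gamma_2)$. For each $n\le k$, let $(\theta_{1n},\theta_{2n})$ minimize $Q((\pi_{1n},\pi_{2n}),\cdot)$, and call the minimum $Q_n$. Then $|\theta_j|\le C$, and $Q_n\le0$ by \eqref{eq:S}. Put
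\[ \omega_1=\kappa_1z_1-w\ip{\theta_1}v,\qquad \omega_2=\kappa_2z_2-w\ip{\theta_2}u. \]
For all real $t_1,t_2$,
\begin{equation}\label{eq:point}
2wt_1t_2-\sum_j\kappa_j^2(t_j-z_j)^2-2\sum_j\kappa_jt_j(\kappa_jz_j-\omega_j)\le h(\omega_1^2+\omega_2^2+2w\omega_1\omega_2)-\sum_j\kappa_j^2z_j^2.
\end{equation}
Indeed, the left side is a concave quadratic in $(t_1,t_2)$ because $|w|<1$, and the right side is its maximum.

Take $t_j=\phi_{ji}$ in the $i$-th copy of \eqref{eq:point}, and average over $i$. The last sum on the left is $O(\epsilon)$ by \eqref{eq:orth}. The right side converges to its expectation. By orthogonal invariance, matrices such as $\E[h\gamma_1\gamma_1^T]$ and $\E[wh\gamma_1v^T]$ are multiples of $I_k$. The expectation is therefore
\[ (\kappa+\kappa^{-1})(\E h-1)+\frac1k\sum_{n=1}^kQ_n\le(\kappa+\kappa^{-1})q. \]
Together with \eqref{eq:budget}, this gives
$2V\le\kappa(a_1+q)+\kappa^{-1}(a_2+q)+C\epsilon=2\lambda/\Psi+C\epsilon$.
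\end{proof}

\begin{proof}[Proof of Property 3]
W.h.p.\ the matrices with rows $x_i$ and $y_i$ have operator norm $O(\sqrt m)$. By Cauchy--Schwarz for rank-one matrices, and then convexity,
\begin{equation}\label{eq:l1}
\|\calA(N)\|_{\ell_1}\le Cm\|N\|_*\quad\text{for all }N.
\end{equation}
Let $\mathcal T=\{N:N_{22}=0\}$. Its elements have rank at most $2k$, and its dimension is at most $k(d_1+d_2)\le(1-\delta)m$ for some fixed $\delta>0$.

Fix $N\in\mathcal T$ with $\|N\|_F=1$. Then $x_1^TNy_1$ is the sum of $\sigma gg'$ and an independent variable, where $g,g'$ are independent $N(0,1)$ and $\sigma\ge(2k)^{-1/2}$. So for $L\ge2$,
\[ \E e^{-L|x_1^TNy_1|}\le\E\min\Big(1,\frac C{L|g'|}\Big)\le\frac{C\log L}L. \]
Hence $\Pb(\|\calA(N)\|_{\ell_1}\le m/L)\le(C\log L/L)^m$. The unit sphere of $\mathcal T$ has a net of mesh $1/(CL)$ with at most $(3CL)^{(1-\delta)m}$ points. For a large constant $L$, the union bound and \eqref{eq:l1} show that w.h.p.\ $\|\calA(N)\|_{\ell_1}\ge m\|N\|_F/(2L)$ on all of $\mathcal T$.

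For $N\in\ker\calA$, apply this bound to the component of $N$ in $\mathcal T$, and apply \eqref{eq:l1} to the other component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
By Lemma~\ref{lem:stab} we may assume \eqref{eq:S}. Let $N\in\ker\calA$ be nonzero. Then $N_{22}\ne0$ by Property~3. Since $\Tr(Z^TN)=0$, Lemma~\ref{lem:cert} gives
\[ \lambda|\Tr N_{11}|\le(\lambda/\Psi+C\epsilon)\|N_{22}\|_*. \]
For small $\epsilon$, this implies $\partial(N)>0$. By convexity, $\|W_*+N\|_*>\|W_*\|_*$.
\end{proof}

\section{Comparison with Dense Gaussian Measurements}\label{sec:comp}
Both $m_*$ and $m_G$ are homogeneous of degree one in $(d_1,d_2)$, which we now treat as fixed positive reals. Thus the limit $k\to\infty$ below is taken after the limit of large dimensions. Let $S=d_1+d_2$ and $P=\sqrt{d_1d_2}$.

\begin{theorem}\label{thm:comp}
For all $k,d_1,d_2$ we have $m_*>m_G$, and $m_*(1,d,d)\ge8d$. Moreover,
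\[ \lim_{k\to\infty}(m_*-m_G)=\frac{(S+2P)(2S+3P)}{2(S+P)}, \]
which equals $14d/3$ when $d_1=d_2=d$.
\end{theorem}
\begin{proof}
Put $b_j=ka_j$ and $b=b_1+b_2<1$, and use the notation of Lemma~\ref{lem:lin}. Given $|u|$ and $|v|$, the mean of $\ip uv^2$ is $|u|^2|v|^2/k$. Size-biasing a $\chi^2_k$ variable gives a $\chi^2_{k+2}$ variable. Hence, with $\chi,\chi'$ new independent $\chi_2^2$ variables,
\begin{equation}\label{eq:D}
\frac Dk=\E\frac1{\Lambda+r_1\chi+r_2\chi'}\le\E\frac1\Lambda=1-b.
\end{equation}

{\bf Strict inequality.} Jensen's inequality gives $\|w\|^2\le q/(1+q)$. By \eqref{eq:bessel} and \eqref{eq:D},
\[ \Psi^2\le\frac{1-b}k\max_{q\ge0}\frac q{(1+q)(a_1+q)(a_2+q)}<\frac{1-b}{(\sqrt{b_1}+\sqrt{b_2})^2}=\frac{m-kS}{k(S+2P)}. \]
The last expression equals $1$ at $m=m_G$, and the first upper bound is continuous in $m$. So $m_*>m_G$.

{\bf Rank one.} Let $k=1$ and $a_1=a_2=a$. By symmetry we can take $r_1=r_2=r$. With $\nu=u^2+v^2$, we have $\E[u^2v^2\mid\nu]=\nu^2/8$, $\E\nu=2$ and $\E[\nu/\Lambda]=2a/r$. Thus
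\[ D=\frac18\E\frac{\nu^2}{1+r\nu}=\frac{r-a}{4r^2}\le\frac1{16a},\qquad \Psi^2\le\frac D{4a}\le\frac1{64a^2}. \]
This gives $m_*\ge8d$.

{\bf Large rank.} Let $k\to\infty$ while $b_1,b_2$ tend to positive limits with sum below one. Since $|u|^2/k$ and $|v|^2/k$ tend to $1$, the equations for $r_j$ give $kr_j=b_j/(1-b)+o(1)$ and $\Lambda=1/(1-b)+o_P(1)$. By \eqref{eq:D},
\begin{equation}\label{eq:Dexp}
D/k=(1-b)\big(1-2b/k+o(1/k)\big).
\end{equation}
For a nonzero admissible $w$, the square of the ratio defining $\Psi$ equals
\[ \frac{D/k}{(\sqrt{b_1}+\sqrt{b_2})^2}\,F_1F_2F_3,\qquad F_1=\frac{R(w)^2}{D\|w\|^2},\quad F_2=\frac{\|w\|^2}q,\quad F_3=\frac{q(\sqrt{a_1}+\sqrt{a_2})^2}{(a_1+q)(a_2+q)}. \]
Each $F_i$ is at most one, and $F_3$ attains its maximum at $q_0=\sqrt{a_1a_2}$. We claim that the optimal weight has $F_1F_2F_3=1-3q_0+o(1/k)$. We use the fact that $(\ip uv,\ip v{\gamma_1},\ip u{\gamma_2})/\sqrt k$ converges to $N(0,I_3)$, with bounded moments of every order.

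For the lower bound, take $w^\circ$ for the parameters $(1+k^{-2})a$. Its three terms are orthogonal and $\|w^\circ\|^2\le k$, so $\sigma_j=O(1)$. Scale it to have second moment $q_0$, and set it to zero where its absolute value exceeds $1/2$. By the moment bounds, this truncation changes the expectations involved by a relative $O(k^{-10})$. So the resulting weight is admissible for $a$.

For this weight, \eqref{eq:Dexp} gives $F_1=1-o(1/k)$. Its normalized fourth moment tends to $3$, so $q=q_0+3q_0^2+o(k^{-2})$. Hence $F_2=1-3q_0+o(1/k)$ and $F_3=1-O(k^{-2})$.

For the upper bound, the optimal weight must therefore have $F_1,F_2,F_3\to1$. It follows that $\|w\|^2\sim q\sim q_0$, and that $\|w-\tilde w\|=o(\|w\|)$ by \eqref{eq:bessel}. So $w/\|w\|$ converges in law to $N(0,1)$. By Fatou's lemma, $q-\|w\|^2\ge\E w^4\ge(3-o(1))q_0^2$. Hence $F_2\le1-3q_0+o(1/k)$, which proves the claim.

Now take $m=m_G+x$ with $x$ fixed. Since $2b/k+3q_0=(2S+3P)/m$,
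\[ \Psi^2=\frac{m-kS}{k(S+2P)}\Big(1-\frac{2S+3P}m+o(1/k)\Big)=1+\frac1k\Big(\frac x{S+2P}-\frac{2S+3P}{2(S+P)}\Big)+o(1/k). \]
The last bracket changes sign at the stated limit.
\end{proof}

The lower bounds on the number of measurements in this section hold unconditionally at every rank. It remains open to verify \eqref{eq:S} for $k\le3$ outside the cases of Theorem~\ref{thm:main}, in particular for square matrices of rank one and two. Doing so would show that $m_*$ is the exact threshold there as well.

\appendix
\section{Preliminaries}
\begin{theorem}[Gordon \cite{Gordon}]
Let $X_{i\mu},Y_{i\mu}$ be finite centered Gaussian arrays. Suppose that $\E X_{i\mu}X_{j\nu}\ge\E Y_{i\mu}Y_{j\nu}$ for all indices, with equality when $i=j$. Then for all real numbers $c_{i\mu}$,
\[ \Pb\Big(\min_i\max_\mu(X_{i\mu}-c_{i\mu})\ge0\Big)\ge\Pb\Big(\min_i\max_\mu(Y_{i\mu}-c_{i\mu})\ge0\Big). \]
\end{theorem}

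\begin{lemma}\label{lem:gordon}
Let $G\in\R^{m\times n}$, $g\in\R^m$ and $g'\in\R^n$ be independent and standard Gaussian. For every closed set $F\subset\R^m$,
\[ \Pb(Gp\in F\text{ for some unit vector }p)\le2\,\Pb\big(\mathrm{dist}(g,F)\le|g'|\big). \]
\end{lemma}
\begin{proof}
By exhaustion we may assume that $F$ is compact. Let $z\sim N(0,1)$ be independent of $G$. Take $i=(p,y)$ with $|p|=1$ and $y\in F$, and let $\mu$ range over unit vectors. Put
\[ X_{i\mu}=\mu^TGp+z,\qquad Y_{i\mu}=\mu^Tg+p^Tg',\qquad c_{i\mu}=\mu^Ty. \]
The covariances differ by $(1-\ip\mu{\mu'})(1-\ip p{p'})\ge0$. Gordon's theorem, applied on finer and finer nets, gives
\[ \Pb\Big(\min_{p,y}|Gp-y|+z<0\Big)\le\Pb\big(\mathrm{dist}(g,F)-|g'|\le0\big). \]
The event on the left occurs whenever $Gp\in F$ for some $p$ and $z<0$.
\end{proof}

\section{Proof of the No-outlier Condition}\label{app:stab}
\begin{proof}[Proof of Lemma~\ref{lem:stab}]
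For fixed $(u,v)$, regard $w$ as the odd function of $\xi$ defined by \eqref{eq:xi}. Dots denote derivatives in $\xi$. Then
\[ \dot w=\frac1{\psi'(w)+T},\qquad \ddot w=-\psi''(w)\dot w^3,\qquad \psi'=(1+3w^2)h^3,\qquad \psi''=12w(1+w^2)h^4. \]
Put $\tilde h=wh$, $\rho=h+\tilde h=1/(1-w)$, and $R=R(w)$. All functions below have polynomial growth, so Gaussian integration by parts is valid. We use two observations.
\begin{itemize}
\item {\bf Parity}: The map $(u,\gamma_1)\mapsto(-u,-\gamma_1)$ preserves the law, $|u|$ and $|v|$. It changes the signs of $\ip uv$, $\xi$ and $w$.
\item {\bf Sign rule}: If $F$ is odd in $\xi$ and nonnegative for $\xi\ge0$, then $\E[\ip uvF]\ge0$. This holds because, given $(u,v)$, the variable $\xi$ is Gaussian with mean $c\ip uv$.
\end{itemize}

{\bf Reduction to a ratio.} For $t\in\R^2$ with $|t|=1$, take $p_j=t_j/s_j$ and $l_j=\theta t_j$, where $\theta=3.6$. By homogeneity it suffices to prove $Q(p,l)\le0$ for these choices. Integrating by parts in $\gamma_1,\gamma_2$, and using $w\tilde h=h-1$, gives
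\[ Q=\E\big[(t_1^2|v|^2+t_2^2|u|^2)(\ddot h-2\theta\dot{\tilde h}+\theta^2w^2h)+2t_1t_2\ip uv(\ddot{\tilde h}-2\theta\dot h+\theta^2w^2\tilde h)\big]. \]
By parity, this equals $\E[n(\ddot\rho-2\theta\dot\rho+\theta^2w^2\rho)]$, where $n=|t_1v+t_2u|^2$.

We have $\dot\rho>0$ and $\ddot\rho/\dot\rho=2\rho\dot w-\psi''\dot w^2$. Let $x=|w|$ and use $\dot w\le1/\psi'$. For $w\ge0$ the ratio is at most $2(1+x)/(1+3x^2)<3$. For $w<0$ it is at most
\[ \frac{2(1-x^2)^3}{1+3x^2}+\frac{12x(1+x^2)(1-x^2)^2}{(1+3x^2)^2}\le\frac{2+12x}{(1+3x^2)^2}<3.55. \]
The last function is maximized at $x=(\sqrt{10}-1)/9$. So $\ddot\rho\le\theta\dot\rho$, and it suffices to prove
\begin{equation}\label{eq:ratio}
\E[n\dot\rho]\ge3.6\,\E[nw^2\rho].
\end{equation}

{\bf Lower bound on $\E[n\dot\rho]$.} By \eqref{eq:xi}, $\nabla_uw=\dot w\,(cv+s_2\gamma_2-2s_2\tau_2wu)$. Integrate by parts in $u$ and then in $\gamma_2$:
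\[ R=\E\ip v{\nabla_uw}=c\,\E[|v|^2\dot w]+s_2^2\E[\ip uv\ddot w]-2s_2\tau_2\E[\ip uvw\dot w]\le c\,\E[|v|^2\dot w]. \]
The inequality is the sign rule. The same bound holds with $|u|^2$ in place of $|v|^2$. Also $\dot{\tilde h}=(1+w^2)h^2\dot w\ge\dot w$.

Next, $\dot h=2\psi\dot w$ has the sign of $w$, and $|\dot h|\le2|\psi|/\psi'\le2|w|$. The sign rule gives
\begin{equation}\label{eq:cross}
0\le\E[\ip uv\dot h]\le2R.
\end{equation}
By parity, $\E[n\dot\rho]=\E[(t_1^2|v|^2+t_2^2|u|^2)\dot{\tilde h}]+2t_1t_2\E[\ip uv\dot h]$. Hence
\begin{equation}\label{eq:X}
\E[n\dot\rho]\ge(c^{-1}-2)R\ \text{ always},\qquad \E[n\dot\rho]\ge c^{-1}R\ \text{ if }t_1t_2\ge0.
\end{equation}

{\bf Upper bound on $\E[nw^2\rho]$.} Let $\nu=|u|^2+|v|^2$, so that $n\le\nu$. Integrating by parts in $(u,v)$ and using \eqref{eq:xi},
\[ \E[(\nu-2k)w^2h]=\E\big[\ip u{\nabla_uh}+\ip v{\nabla_vh}\big]=\E\big[\dot h\,(c\ip uv+\psi-Tw)\big]\le4cR. \]
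Here we used \eqref{eq:cross}, $\dot h\psi\le2w\psi$, $\dot hTw\ge0$, and $\E[w\psi]=cR$. Also $q\le\E[w\psi]=cR$. By parity,
\begin{equation}\label{eq:Z}
\E[nw^2\rho]\le\E[\nu w^2\rho]=\E[\nu w^2h]\le(2k+4)cR.
\end{equation}

{\bf Conclusion.} Let $L=c^{-1}=k\Psi(\kappa+\kappa^{-1})$. By \eqref{eq:X} and \eqref{eq:Z}, inequality \eqref{eq:ratio} holds whenever
\begin{equation}\label{eq:L}
L(L-2)\ge3.6\,(2k+4).
\end{equation}
Since $L\ge2k$, this is true for all $k\ge4$.

It is also true for every $k$ if $L\ge5.8k$, which covers the case $\Psi\ge3$. By \eqref{eq:edge}, $\max(a_1/a_2,a_2/a_1)\le\max(\kappa,\kappa^{-1})^4$. So an aspect ratio of at least $1000$ gives $\kappa+\kappa^{-1}\ge5.8$, and \eqref{eq:L} holds again.

Finally, let $k=3$ and $a_1=a_2$, so that $L\ge6$. If $t_1t_2\ge0$, then \eqref{eq:X} and \eqref{eq:Z} give \eqref{eq:ratio}, because $L^2\ge36$. Suppose that $t_1t_2<0$. The weight $w$ is the unique admissible maximizer of $cR-q/2$, so it is invariant under exchanging $(v,\gamma_1)$ with $(u,\gamma_2)$. This symmetry, parity and the sign rule give
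\[ \E[nw^2\rho]\le\tfrac12\E[\nu w^2h]\le5cR. \]
Since $L(L-2)\ge24>3.6\cdot5$, inequality \eqref{eq:ratio} holds in this case too.
\end{proof}
\end{document}
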